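\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,esint}

\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\title{H\"older convergence rates for strongly quasiconvex registration of piecewise affine images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rates theorem for polyconvex regularization rests on a source condition, which fails for some very simple image registration problems. We prove H\"older rates for registration without a source condition. The images are arbitrary piecewise affine functions on a cube of any dimension $n\ge2$, possibly vector-valued or discontinuous, and the exact data are assumed to be attainable. The integrand is strongly quasiconvex with controlled growth of order $p>n$. This admits polyconvex energies that are minimal on rotations, but not energies that blow up as the Jacobian determinant tends to zero. At noise level $\delta$, the regularized deformation is $O(\delta^\theta)$-close in $W^{1,p}$ to an exact solution whose energy is within $O(\delta^\theta)$ of the minimum. If an arbitrarily small random linear term is added to the regularization functional, then almost surely the energy minimizing solution is unique and is itself approximated at a H\"older rate. The exponents depend on the images and the integrand and are not explicit. Both results follow from an error bound for such integrals under polyhedral constraints on the graph of the unknown.
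\end{abstract}

\section{Introduction}
To register a reference image $I_2$ to a target image $I_1^\dagger$, both defined on $\Omega\subset\R^n$, is to solve the equation
\begin{equation}\label{eq:operator}
	K(u) \coloneqq I_2\circ u = I_1^\dagger
\end{equation}
for a deformation $u:\Omega\to\bar\Omega$. Given data with $\|I_1^\delta-I_1^\dagger\|_{L^q}\le\delta$, one computes a minimizer $u_\alpha^\delta$ of
\begin{equation}\label{eq:tik}
	\norm{K(u)-I_1^\delta}_{L^q}^q+\alpha\cR(u), \qquad \cR(u)=\int_\Omega f(x,u(x),\nabla u(x))\,dx.
\end{equation}
Integrands borrowed from nonlinear elasticity \cite{Bal77,BalHor24,BurModRut13,DroRum04} are not convex in $\nabla u$, but only polyconvex or quasiconvex. Equation \eqref{eq:operator} usually has infinitely many solutions. For a suitable choice of $\alpha$, the minimizers $u_\alpha^\delta$ accumulate at those of least energy as $\delta\to0$. We study the speed of this convergence.

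Kirisits and Scherzer \cite{KirSch17} raised this question for polyconvex integrands. Building on \cite{Gra10,HofKalPoeSch07}, they obtained a linear rate in a generalized Bregman distance $D_w$, provided an $\cR$-minimizing solution $u^\dagger$ has a generalized subgradient $w$ with
\begin{equation}\label{eq:sourcecon}
	w(u^\dagger)-w(u)\le\beta_1D_w(u;u^\dagger)+\beta_2\|K(u)-I_1^\dagger\|, \qquad \beta_1<1,
\end{equation}
on a sublevel set of the Tikhonov functional. For registration they verified \eqref{eq:sourcecon} in a case where $u^\dagger$ minimizes $\cR$ without any constraint, namely when the images differ by a rotation. In \cite{KirSch18} they related \eqref{eq:sourcecon} to a range condition on $\cR'(u^\dagger)$. Weaker inequalities of a similar type exist in great generality \cite{Fle17}, but without a quantified rate. Quantified versions are usually derived from smoothness of $u^\dagger$, see \cite{WeiSprHoh18} for instance. In registration such smoothness is not at our disposal. The map $u^\dagger$ solves a nonconvex vectorial variational problem, under a constraint that degenerates at the edges, plateaus and critical points of the images.

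We show that for piecewise affine images no hypothesis on $u^\dagger$ is needed. This class contains every pixel or voxel image, every label map on a mesh and every linear finite element interpolant, with any number of channels. The target may in addition be warped by a smooth diffeomorphism. We assume that $\Omega$ is a cube, that \eqref{eq:operator} is solvable in $W^{1,p}$, and that $f$ is strongly quasiconvex with controlled growth of order $p>n$. For discontinuous $I_2$ we use a lower semicontinuous version of the data term. If $\alpha\sim\delta^a$ with $0<a<q$, then the following holds for some $\theta>0$.
\begin{enumerate}
	\item The energy $\cR(u_\alpha^\delta)$ converges to the least energy of an exact solution at the rate $\delta^\theta$. Moreover, $u_\alpha^\delta$ is within $O(\delta^\theta)$ in $W^{1,p}$ of an exact solution whose energy is minimal up to $O(\delta^\theta)$ (Theorem \ref{thm:rates}).
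	\item Add to $\cR$ a term $\int b\cdot u\,dx$, where $b$ is an arbitrarily small random Fourier series. Then almost surely $u^\dagger$ is unique and $\|u_\alpha^\delta-u^\dagger\|_{W^{1,p}}=O(\delta^\theta)$ (Theorem \ref{thm:generic}).
\end{enumerate}
Examples show that \eqref{eq:sourcecon} can fail under these assumptions, that both statements can fail for $C^\infty$ images, and that the second can fail for $b=0$ even when $u^\dagger$ is unique.

The main step is Theorem \ref{thm:main}, which does not refer to images. It states that a map of bounded energy whose graph lies within a small distance $t$ of a compact polyhedron can be moved into the polyhedron at an energy cost of at most $t^\theta$. This is an analogue of Hoffman's error bound \cite{Hof52} for the calculus of variations. The difficulty is that the violation of the constraint may oscillate or concentrate. A pointwise correction then changes the gradient by an amount of order one. Smoothing does not help directly either, since it violates the constraint and need not lower a nonconvex energy. We prove that there is always a scale at which the energy gained by smoothing pays for restoring the constraint, up to a power of $t$.

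Several ingredients of the proof come from regularity theory. Dorronsoro's theorem \cite{Dor85} was combined with strong quasiconvexity \cite{Eva86} by Kristensen and Mingione \cite{KriMin07}, in order to estimate the singular set of unconstrained Lipschitz minimizers. The Lipschitz assumption was recently removed in \cite{DeFKriMinStr26}. Our choices of scale are variants of Widman's hole filling \cite{Wid71}, and comparison with cones is familiar from harmonic maps \cite{SchUhl82}. The new part is the treatment of a singular, nonconvex constraint that depends on $x$ and is satisfied only approximately.

\paragraph{Outline.} Section \ref{sec:prelim} collects facts about integrands, polyhedra and affine approximation. In Section \ref{sec:registration} we formulate the registration problem and rewrite it as a polyhedral constraint. The error bound is proved in Section \ref{sec:main}, and the convergence rates are derived from it in Section \ref{sec:rates}.

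\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega=(0,1)^n$, $p>n\ge2$ and $\gamma=1-n/p$. We fix a closed cube $Y\subset\R^N$ and set
$$\cD=\{u\in W^{1,p}(\Omega,\R^N):u(\bar\Omega)\subset Y\},$$
where $u$ is identified with its $\gamma$-H\"older continuous representative. We write $\|\cdot\|_p$ for the $L^p$ norm and $\fint$ for averages. The positive constants $c,C,\theta$, and those implied by $\lesssim$, may change from line to line. They depend on the fixed data (dimensions, exponents, integrand, polyhedron or images), but not on $u$. When a bound $\cR(u)\le E$ is in force, the symbol $O(\cdot)$ and the word ``small'' may also depend on $E$.

\subsection{Quasiconvex integrands}
Fix $\iota\in\{0,1\}$. For $A,B\in\R^{N\times n}$ and $s\ge0$ let
$$\varphi_A(s)=(\iota+|A|)^{p-2}s^2+s^p,\qquad e(A,B)=\varphi_A(|B-A|).$$
We have $\varphi_A(Ms)\le M^p\varphi_A(s)$ for $M\ge1$ and, by Young's inequality,
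\begin{equation}\label{eq:phi}
	\varphi_A(s+s')\lesssim\varphi_A(s)+\varphi_A(s'),\qquad \varphi_B(s)\lesssim\varphi_A(s)+|A-B|^p.
\end{equation}
Hence $e$ is symmetric and satisfies the triangle inequality, both up to a constant factor.

\begin{dfn}\label{dfn:admissible}
An integrand $f\in C^2(\bar\Omega\times Y\times\R^{N\times n})$ is \emph{admissible} if there is an $L\ge1$ such that for all $z=(x,y)$ and $A$
\begin{equation}\label{eq:growth}
\begin{gathered}
	L^{-1}|A|^p\le f,\qquad f+|\partial_zf|\le L(1+|A|)^p,\\
	|\partial_Af|+|\partial_z\partial_Af|\le L(1+|A|)^{p-1},\qquad|\partial_A^2f|\le L(\iota+|A|)^{p-2},
\end{gathered}
\end{equation}
and such that for all compactly supported $\phi\in W^{1,p}(\R^n,\R^N)$
\begin{equation}\label{eq:qc}
	\int_{\R^n}\big[f(z,A+\nabla\phi(\xi))-f(z,A)\big]\,d\xi\ge L^{-1}\int_{\R^n}\varphi_A(|\nabla\phi(\xi)|)\,d\xi.
\end{equation}
\end{dfn}
Conditions \eqref{eq:growth} and \eqref{eq:qc} are what we mean by controlled growth and strong quasiconvexity. From now on $f$ is admissible and $\cR$ is given by \eqref{eq:tik}. Taylor's formula gives
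\begin{equation}\label{eq:taylor}
	|f(z,B)-f(z,A)-\partial_Af(z,A)\cdot(B-A)|\lesssim e(A,B).
\end{equation}

\begin{exmp}
Condition \eqref{eq:qc} holds for the sum of $(\iota+|A|^2)^{p/2}$ and a polyconvex function of growth at most $p$. Let $N=n$ and $p\ge2n$. Then $|A|^p+|\det A|^{p/n}$ is admissible with $\iota=0$. With $\iota=1$, so is
$$f(A)=(1+|A|^2)^{p/2}+g(\det A)$$
for every nonnegative quadratic polynomial $g$. Let $f_0(s)=(1+n|s|^{2/n})^{p/2}$. If $g'(1)=-f_0'(1)$ and $g''$ is large, then $f_0+g$ is minimal only at $s=1$. The inequality $|A|^2\ge n|\det A|^{2/n}$ and its equality case show that $f$ is then minimal exactly on $SO(n)$.
\end{exmp}

\subsection{Polyhedra}\label{sec:polyhedra}
A \emph{compact polyhedron} is a finite union of compact convex polytopes of any dimensions. Let $Z\subset\bar\Omega\times Y$ be one, and let $Y'$ be a closed cube containing $Y$ in its interior. There are triangulations of $\bar\Omega\times Y'$ and of $\bar\Omega$ for which $Z$ is a subcomplex and the projection $(x,y)\mapsto x$ is simplicial \cite[Chapter 2]{RouSan72}. We fix such a pair.

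The vertices of the first triangulation are written $w=(x_w,y_w)$. Their barycentric coordinate functions form a Lipschitz map $\mu=(\mu_w)$. The vertices of the second are written $\bar x$ and have coordinate functions $\lambda_{\bar x}$. The \emph{carrier} of a point $z$ is the simplex spanned by $\{w:\mu_w(z)>0\}$. It is contained in $Z$ whenever $z\in Z$.

A vector $V=(V_w)$ with nonnegative entries is a \emph{weight over $x$} if
$$\sum_{w:\,x_w=\bar x}V_w=\lambda_{\bar x}(x)\quad\text{for every vertex }\bar x.$$
In this case $\sum_wV_w=1$ and $\sum_wV_ww=(x,\sum_wV_wy_w)$. Because the projection is simplicial, $\mu(x,y)$ is a weight over $x$.

\begin{lem}\label{lem:normalize}
There is a $C$ with the following property. Let $V$ be a weight over $x'$, let $W$ have nonnegative entries, and let $|W-V|+|x-x'|\le\eta$. Suppose that each $\lambda_{\bar x}(x)$ is either zero or larger than $C\eta$. Then there is a weight $\tilde W$ over $x$ with $\supp\tilde W\subset\supp W$ and $|\tilde W-V|\lesssim\eta$.
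\end{lem}
\begin{proof}
For a suitable $C$, the sum of the $W_w$ with $x_w=\bar x$ differs from $\lambda_{\bar x}(x)$ by at most $C\eta$. It is therefore positive if $\lambda_{\bar x}(x)>0$. Multiply these entries by a common factor so that their sum becomes $\lambda_{\bar x}(x)$. No entry changes by more than $C\eta$.
\end{proof}

For each hyperplane of $\R^{n+N}$ spanned by a simplex of the first triangulation, choose an affine function $\ell$ with this zero set. Sums over $\ell$ refer to this finite family.

\begin{lem}\label{lem:kinks}
For every $z_0\in\bar\Omega\times Y'$ there is an affine map $P$ such that
$$|\mu(z)-P(z)|\lesssim\sum_{\ell:\ \ell(z_0)\ell(z)\le0}|\ell(z)|\qquad\text{for all }z\in\bar\Omega\times Y'.$$
\end{lem}
\begin{proof}
Let $P$ agree with $\mu$ on a simplex of full dimension containing $z_0$. Suppose first that $z_0$ is interior to this simplex and that the segment from $z_0$ to $z$ is in general position. Whenever the segment enters a new simplex, the affine piece of $\mu$ changes by a bounded vector times some $\ell$ with $\ell(z_0)\ell(z)<0$. Each $\ell$ occurs at most once, and the estimate follows. The general case is obtained by passing to the limit in $z_0$ and $z$.
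\end{proof}

Let $\Gamma_k$ be the $k$-skeleton of the triangulation of $\bar\Omega$. We put
$$G_k(\rho)=\{x\in\bar\Omega:\dist(x,\Gamma_k)>\rho\},\qquad G_{-1}(\rho)=\bar\Omega.$$
Suppose that $\xi$ lies in a simplex $\sigma$ of this triangulation, at distance at least $\rho\in(0,1]$ from its relative boundary $\partial\sigma$ (which is empty for a vertex). Then
\begin{equation}\label{eq:gap}
	\lambda_{\bar x}(\xi)\ge c\rho\ \text{ if }\bar x\in\sigma,\qquad\lambda_{\bar x}(\xi)=0\ \text{ otherwise}.
\end{equation}
As the $\lambda_{\bar x}$ are Lipschitz, $\xi$ has distance at least $c\rho$ from every simplex that does not contain $\sigma$.

\subsection{Affine approximation}
Let $\zeta\ge0$ be a smooth, radially nonincreasing function with integral one and support in the unit ball, and let $\zeta_h=h^{-n}\zeta(\cdot/h)$. Set $R=4\sqrt n$. For $u\in\cD$ and $B(x,Rh)\subset\Omega$ we define
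$$u_h=\zeta_h*u,\qquad A_h=\nabla u_h,\qquad\omega_h(x)=\inf_{P\text{ affine}}\frac1h\fint_{B(x,Rh)}|u-P|,$$
and we let $P_{x,h}$ be the first order Taylor polynomial of $u_h$ at $x$. For $0<\epsilon\le1$ and $i=0,1,2$,
\begin{equation}\label{eq:moll}
\begin{gathered}
	\fint_{B(x,Rh)}|u-P_{x,h}|\lesssim h\,\omega_h(x),\\
	|\nabla^i(u_{\epsilon h}-P_{x,h})|\lesssim\epsilon^{-n-2}h^{1-i}\omega_h(x)\quad\text{on }B(x,(R-1)h).
\end{gathered}
\end{equation}
Indeed, since mollification reproduces affine maps, both estimates hold with the optimal $P$ in place of $P_{x,h}$. The second one, at the point $x$ and with $\epsilon=1$, then bounds $P-P_{x,h}$. Combining \eqref{eq:moll} with \eqref{eq:phi} we obtain, for $x'\in B(x,(R-1)h)$,
\begin{equation}\label{eq:recentre}
\begin{aligned}
	e(A_h(x),\nabla u(x'))&\lesssim e(A_h(x'),\nabla u(x'))+\varphi_{A_h(x)}(\omega_h(x)),\\
	e(A_h(x'),\nabla u(x'))&\lesssim e(A_h(x),\nabla u(x'))+\varphi_{A_h(x)}(\omega_h(x)).
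\end{aligned}
\end{equation}

We use Dorronsoro's theorem \cite{Dor85} in the following form. If $W\in W^{1,r}(\R^n,\R^N)$ with $1<r<\infty$, and $\omega_h^W$ is defined as above with $W$ in place of $u$, then
\begin{equation}\label{eq:dorronsoro}
	\Big\|\Big(\int_0^\infty(\omega_h^W)^2\,\frac{dh}h\Big)^{1/2}\Big\|_r\le C(n,N,r)\norm{\nabla W}_r.
\end{equation}
Since $\omega^W_h\lesssim\omega^W_{h'}$ for $h\le h'\le2h$, the integral may be replaced by a dyadic sum.

\begin{lem}\label{lem:carleson}
If $B(x,Rh)\subset\Omega$, then
$$\fint_{B(x,h)}\sum_{i\ge1}\varphi_{A_{2^{-i}h}}(\omega_{2^{-i}h})\,dx'\lesssim\fint_{B(x,(R-1)h)}e(A_h(x),\nabla u)\,dx'.$$
\end{lem}
\begin{proof}
Write $A=A_h(x)$ and $B=B(x,(R-1)h)$. The left side involves only values of $u$ in $B$. Subtract from $u$ an affine map with gradient $A$ and the same mean over $B$, and extend the difference to a map $W$ on $\R^n$ with $\|\nabla W\|_r\lesssim\|\nabla u-A\|_{L^r(B)}$ for $r=2$ and $r=p$. Let $S^2=\sum_{i\ge1}(\omega^W_{2^{-i}h})^2$ and let $M$ be the maximal function of $|\nabla W|$. On $B(x,h)$ we have $|A_{2^{-i}h}-A|\lesssim M$. The sum in the statement is therefore at most a constant times
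$$(\iota+|A|)^{p-2}S^2+M^{p-2}S^2+S^p.$$
Now apply H\"older's inequality, the maximal theorem, and \eqref{eq:dorronsoro} with $r=2,p$.
\end{proof}

The next lemma is a substitute for Jensen's inequality. Its proof is the usual cutoff argument for strongly quasiconvex integrands, cf.\ \cite{Eva86}.

\begin{lem}\label{lem:jensen}
Let $B(x,Rh)\subset\Omega$, $A=A_h(x)$, $z\in\bar\Omega\times Y$ and $0<\epsilon<1$. Then
\begin{multline*}
	\int\zeta_h(x-x')\big[f(z,\nabla u)-f(z,A)-L^{-1}e(A,\nabla u)\big]\,dx'\\
	\ge-C\epsilon\fint_{B(x,h)}e(A,\nabla u)\,dx'-C_\epsilon\,\varphi_A(\omega_h(x)).
\end{multline*}
\end{lem}
\begin{proof}
Write $B_r=B(0,r)$ and set $W(\xi)=h^{-1}(u-P_{x,h})(x+h\xi)$ on $B_1$. Let
$$F(M)=f(z,A+M)-f(z,A)-\partial_Af(z,A)\cdot M-L^{-1}\varphi_A(|M|).$$
As $\int\zeta\,\nabla W=0$, the left side of the claim equals $\int\zeta F(\nabla W)$. For $0<r<1$ put $\phi=\min\{1,(r-|\xi|)_+/\epsilon\}\,W$. By \eqref{eq:qc} we have $\int_{B_r}F(\nabla\phi)\ge0$, and by \eqref{eq:taylor} we have $|F(M)|\lesssim\varphi_A(|M|)$. Hence
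$$\int_{B_r}F(\nabla W)\ge-C\int_{\{r-\epsilon<|\xi|<r\}}\big[\varphi_A(|\nabla W|)+\epsilon^{-p}\varphi_A(|W|)\big].$$
Multiply by $-\zeta'(r)\ge0$, where $\zeta'$ is the radial derivative, and integrate in $r$. This gives
$$\int\zeta F(\nabla W)\ge-C\epsilon\int_{B_1}\big[\varphi_A(|\nabla W|)+\epsilon^{-p}\varphi_A(|W|)\big].$$
Ehrling's lemma, applied in $L^2$ and in $L^p$, yields
$$\int_{B_1}\varphi_A(|W|)\le\epsilon^p\int_{B_1}\varphi_A(|\nabla W|)+C_\epsilon\,\varphi_A(\|W\|_{L^1(B_1)}).$$
Finally, $\|W\|_{L^1(B_1)}\lesssim\omega_h(x)$ by \eqref{eq:moll}.
\end{proof}

\section{Image registration}\label{sec:registration}

In this section and in Section \ref{sec:rates} we take $N=n$, $Y=\bar\Omega$ and $1\le q<\infty$.

\begin{dfn}
An image $I:\bar\Omega\to\R^d$ is \emph{piecewise affine} if there is a finite triangulation of $\bar\Omega$ such that, in the interior of each closed $n$-simplex $\sigma$, the image agrees with an affine map $I^\sigma$. We write $\bar I(y)=\{I^\sigma(y):\sigma\ni y\}$ for the set of its one-sided values at $y$.
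\end{dfn}

For a piecewise affine reference image $I_2$ and data $I\in L^q(\Omega,\R^d)$, the misfit of $u\in\cD$ is
$$\cS(u;I)=\Big(\int_\Omega\dist\big(I(x),\bar I_2(u(x))\big)^q\,dx\Big)^{1/q}.$$
This equals $\|I_2\circ u-I\|_q$ if $I_2$ is continuous, and also if $u$ maps only a null set into the jump set of $I_2$. In the remaining case it uses the most favourable one-sided value, which makes $\cS$ lower semicontinuous. Note that $|\cS(u;I)-\cS(u;I')|\le\|I-I'\|_q$. An \emph{exact solution} is a map $u\in\cD$ with $\cS(u;I_1^\dagger)=0$.

\begin{ass}\label{ass}
The integrand is admissible. The image $I_2$ is piecewise affine. The exact data have the form $I_1^\dagger=I_1\circ\Psi$, where $I_1$ is piecewise affine and $\Psi$ is a $C^3$ diffeomorphism of $\bar\Omega$. There is an exact solution.
\end{ass}

The triangulations of $I_1$ and $I_2$ are unrelated, and the noisy data are arbitrary functions with $\|I_1^\delta-I_1^\dagger\|_q\le\delta$. For $b\in L^2(\Omega,\R^n)$, with the $L^2$ inner product $\langle\cdot,\cdot\rangle$, we define
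$$\cR_b(u)=\cR(u)+\langle b,u\rangle,\qquad\mathcal T_\alpha(u;I_1^\delta)=\cS(u;I_1^\delta)^q+\alpha\cR_b(u).$$
The choice $b=0$ corresponds to \eqref{eq:tik}.

\begin{prop}
Under Assumption \ref{ass}, the functional $\mathcal T_\alpha(\cdot;I_1^\delta)$ has a minimizer $u_\alpha^\delta\in\cD$ for each $\alpha>0$, and $\cR_b$ attains its infimum $m(b)$ over the exact solutions.
\end{prop}
\begin{proof}
By \eqref{eq:growth}, minimizing sequences have subsequences that converge weakly in $W^{1,p}$ and uniformly. The functional $\cR_b$ is weakly lower semicontinuous by quasiconvexity \cite{AceFus84}. The function $y\mapsto\dist(I(x),\bar I_2(y))$ is lower semicontinuous, so Fatou's lemma applies to $\cS$.
\end{proof}

\begin{lem}\label{lem:reduction}
Let Assumption \ref{ass} hold with $\Psi=\mathrm{id}$. There is a compact polyhedron $Z\subset\bar\Omega\times\bar\Omega$ such that $u\in\cD$ is an exact solution if and only if its graph lies in $Z$. If $\cR(u)\le E$, then
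$$\max_{x\in\bar\Omega}\dist\big((x,u(x)),Z\big)=O\big(\cS(u;I_1^\dagger)^{\gamma q/(\gamma q+n)}\big).$$
\end{lem}
\begin{proof}
Let $Z$ be the union of the polytopes
$$\{(x,y)\in\sigma\times\sigma':I_1^\sigma(x)=I_2^{\sigma'}(y)\},$$
where $\sigma$ and $\sigma'$ are $n$-simplices of the two images. The first claim holds because $Z$ is closed, $u$ is continuous, and almost every $x$ belongs to only one $\sigma$. In particular $Z\ne\emptyset$. On $\sigma\times\sigma'$ we have
$$\dist((x,y),Z)\lesssim|I_1^\sigma(x)-I_2^{\sigma'}(y)|.$$
If the corresponding polytope is empty, this follows from compactness. Otherwise it is Hoffman's bound \cite{Hof52}: the distance to the nonempty solution set of a system of linear inequalities is at most a constant times the residual.

Thus $x\mapsto\dist((x,u(x)),Z)$ has $L^q$ norm $O(\cS(u;I_1^\dagger))$. Its $\gamma$-H\"older norm is $O(1)$. If its maximum is $t$, then it is at least $t/2$ on a ball with radius of order $t^{1/\gamma}$, whence $t^{q+n/\gamma}=O(\cS(u;I_1^\dagger)^q)$.
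\end{proof}

\begin{exmp}\label{exmp:kink}
Let $f(A)=(1+|A|^2)^{p/2}$ and let $b$ be bounded. Let $\psi$ be the piecewise linear function with $\psi(0)=0$, $\psi(1/3)=1/2$ and $\psi(1)=1$, and put $u^\dagger(x)=(\psi(x_1),x_2,\dots,x_n)$. Define $u^\epsilon$ by replacing $\psi$ with its chord on $[1/3-\epsilon,1/3+\epsilon]$. By strict convexity, $\cR_b(u^\dagger)-\cR_b(u^\epsilon)\ge c\epsilon$ for small $\epsilon$. In both cases below $I_2$ is injective and $I_1^\dagger=I_2\circ u^\dagger$, so $u^\dagger$ is the only exact solution.

First take $I_2(y)=y$. Then Assumption \ref{ass} holds, and the misfit of $u^\epsilon$ is $O(\epsilon^{1+1/q})$. Since $D_w(u;u^\dagger)=\cR_b(u)-\cR_b(u^\dagger)-w(u)+w(u^\dagger)\ge0$, condition \eqref{eq:sourcecon} implies
$$\cR_b(u^\dagger)-\cR_b(u)\le\beta_2\|K(u)-I_1^\dagger\|_q.$$
It therefore fails for every generalized subgradient $w$.

Now replace the first component of $I_2$ by $\operatorname{sgn}(y_1-\frac12)\exp(-1/|y_1-\frac12|)$. Both images are then of class $C^\infty$, and the misfit of $u^\epsilon$ decays faster than any power of $\epsilon$. Let $\alpha\sim\delta^a$ with $0<a<q$, and let $0<\theta<q-a$. Comparing $u_\alpha^\delta$ with $u^\epsilon$ for $\epsilon=\delta^\theta$ gives $\cR_b(u_\alpha^\delta)\le\cR_b(u^\dagger)-c\delta^\theta$ for small $\delta$. Here $\theta$ is arbitrarily small, and $\cR_b$ is locally Lipschitz on $W^{1,p}$. Hence there is no H\"older rate in energy or in norm.
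\end{exmp}

\section{An error bound for polyhedral constraints}\label{sec:main}

\begin{thm}\label{thm:main}
Let $f$ be admissible and let $Z\subset\bar\Omega\times Y$ be a compact polyhedron. There are $c,\theta>0$, and for every $E>0$ a number $t_0>0$, such that the following holds. Suppose that $0<t\le t_0$ and that $u\in\cD$ satisfies
$$\cR(u)\le E\qquad\text{and}\qquad\dist\big((x,u(x)),Z\big)\le t\quad\text{for all }x\in\bar\Omega.$$
Then there are a Lipschitz map $\tilde u\in\cD$ with graph in $Z$ and a field $\Xi\in C_c^1(\Omega,\R^{N\times n})$ such that $\|\tilde u-u\|_\infty\le t^\theta$, $\|\Xi\|_{C^1}\le1/t$ and
\begin{equation}\label{eq:main}
	\cR(\tilde u)+c\norm{\nabla u-\nabla\tilde u}_p^p+c\norm{\nabla u-\Xi}_p^p\le\cR(u)+t^\theta.
\end{equation}
\end{thm}

The field $\Xi$ will serve in Section \ref{sec:rates} to pass from weak norms to the norm of $W^{1,p}$.

For the rest of this section $u$ and $t$ are as in the theorem. By Morrey's inequality, $|u(x)-u(x')|=O(|x-x'|^\gamma)$. A \emph{$(k,\epsilon)$-solution} is a locally Lipschitz map $v$ on $G_k(\epsilon)$ whose graph lies in $Z$ and which satisfies $|v-u|\le\epsilon$. Its energy $\cR(v)$ is the integral of $f(x,v,\nabla v)$ over $G_k(\epsilon)$, and $Dv$ denotes its gradient extended by zero to $\Omega$. We first construct such a map for $k=n-1$ and then lower $k$ one step at a time.

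\subsection{Away from the skeleton}

\begin{prop}\label{prop:bulk}
Let $t$ be small and $\rho=t^{\gamma/8}$. There are an $(n-1,\rho)$-solution $v$ and a field $\Xi\in C_c^1(\Omega,\R^{N\times n})$ with $\|\Xi\|_{C^1}\le1/t$ such that
$$\cR(v)+c\norm{\nabla u-Dv}_p^p+c\norm{\nabla u-\Xi}_p^p\le\cR(u)+t^\theta.$$
\end{prop}

The proof requires some notation and two lemmas. We work at scales $h\in[t^{1/2},t^{1/4}]$, for which
\begin{equation}\label{eq:scales}
	h\le h^\gamma\le\rho^2\qquad\text{and}\qquad t/h\le\rho^2.
\end{equation}
Choose a smooth function $0\le\chi\le1$ that equals one on $G_{n-1}(\rho)$, is supported in $G_{n-1}(\rho/2)$, and satisfies $|\nabla\chi|\lesssim1/\rho$. For each $\ell$ let $g_{\ell,h}(x)=\ell(x,u_h(x))$ and
$$\kappa_{\ell,h}(x)=\begin{cases}|\nabla g_{\ell,h}(x)|,&|g_{\ell,h}(x)|\le Rh\,|\nabla g_{\ell,h}(x)|,\\0,&\text{otherwise}.\end{cases}$$
Thus $\kappa_{\ell,h}(x)$ is the slope at which the graph of $P_{x,h}$ crosses the hyperplane $\{\ell=0\}$, if it does so near $x$. We set
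\begin{align*}
	\mathsf E(h)&=\int\chi\,e(A_h,\nabla u)\,dx,&\mathsf X(h)&=\sum_\ell\int\chi\,\varphi_{A_h}(\kappa_{\ell,h})\,dx,\\
	\mathsf B(h)&=\int\chi\,\varphi_{A_h}(\omega_h)\,dx,&\mathsf T(h)&=\sum_{i\ge0}\mathsf B(2^{-i}h).
\end{align*}
The quantity $\mathsf E$ will be the gain from smoothing, and $\mathsf B+\mathsf X$ will bound all costs.

The functions $|A_h|$, $\omega_h$ and $\kappa_{\ell,h}$ are bounded by $C(1+M)$, where $M$ is the maximal function of $|\nabla u|\mathbf 1_\Omega$. So the densities of $\mathsf E$, $\mathsf B$ and $\mathsf X$, taken without the factor $\chi$, have integral $O(1)$ over $G_{n-1}(\rho/4)$. By Lemma \ref{lem:carleson} the same is true for $\mathsf T$. We shall repeatedly average such a density over $x'\in B(x,Ch)$, multiply by $\chi(x)$ and integrate in $x$. Replacing $\chi(x)$ by $\chi(x')$ then causes an error $O(h/\rho)=O(\rho)$, and Fubini's theorem applies. We call this \emph{integrating against $\chi$}.

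Integrating Lemma \ref{lem:carleson} against $\chi$ and using \eqref{eq:recentre} gives
\begin{equation}\label{eq:T}
	\mathsf T(h)\le C\big(\mathsf E(h)+\mathsf B(h)\big)+O(\rho).
\end{equation}
Next take $z=(x,u_h(x))$ in Lemma \ref{lem:jensen}. By \eqref{eq:growth}, the values $f(z,\nabla u(x'))$ and $f(x',u(x'),\nabla u(x'))$ differ by $O(h^\gamma)(1+|\nabla u(x')|)^p$. We apply \eqref{eq:recentre}, integrate against $\chi$, and fix $\epsilon$ so small that the resulting term $C\epsilon\mathsf E(h)$ is absorbed. This gives
\begin{equation}\label{eq:gain}
	\int\chi f(x,u_h,A_h)\,dx+c\,\mathsf E(h)\le\int\chi f(x,u,\nabla u)\,dx+C\,\mathsf B(h)+O(\rho).
\end{equation}
The first lemma restores the constraint after smoothing.

\begin{lem}\label{lem:restore}
For every $h\in[t^{1/2},t^{1/4}]$ there is a Lipschitz map $v$ on a neighbourhood of $\supp\chi$, with graph in $Z$, such that $|v-u|=O(\rho^2)$ and
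$$\int\chi\big[f(x,v,\nabla v)+|\nabla v-A_h|^p\big]dx\le\int\chi f(x,u_h,A_h)\,dx+C\big(\mathsf B(h)+\mathsf X(h)\big)+O(\rho).$$
\end{lem}
\begin{proof}
Let $U(x)=\mu(x,u(x))$ and $s=t/h+\omega_h+\sum_\ell\kappa_{\ell,h}$. By H\"older continuity of $u$ and \eqref{eq:scales}, we have $hs=O(\rho^2)$. For the same reason $P_{x,h}$ maps $B(x,Rh)$ into $Y'$.

Apply Lemma \ref{lem:kinks} with $z_0=(x,u_h(x))$ and $z=(x',P_{x,h}(x'))$, where $x'\in B(x,Rh)$. We have $\ell(z)=g_{\ell,h}(x)+\nabla g_{\ell,h}(x)\cdot(x'-x)$. So $\ell(z_0)\ell(z)\le0$ implies $|\ell(z)|\le Rh\,\kappa_{\ell,h}(x)$. Together with \eqref{eq:moll} and the Lipschitz continuity of $\mu$, this shows
\begin{equation}\label{eq:Uflat}
	\inf_{P\text{ affine}}\fint_{B(x,Rh)}|U-P|\lesssim h\,s(x).
\end{equation}

Consider the closed cubes $Q$ of the grid $h\mathbb Z^n$ that meet $\supp\chi$. For each of their vertices $j$ put
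$$U^j=(\zeta_h*U)(j),\qquad\eta_j=\inf_{P\text{ affine}}\fint_{B(j,3\sqrt n\,h)}|U-P|.$$
The $\lambda_{\bar x}$ are affine on $B(j,h)$. Hence $U^j$ is a weight over $j$, and $\sum_wU_w^jy_w=u_h(j)$. By \eqref{eq:Uflat}, $\eta_j\lesssim h\,s(x)$ whenever $x$ and $j$ belong to a common cube.

We claim that every $Q$ contains a point $x_Q$ such that
\begin{equation}\label{eq:harnack}
	U_w^j\le3U_w(x_Q)+C_0\eta_j\qquad\text{for all $w$ and all vertices $j$ of $Q$}.
\end{equation}
Let $P$ be an affine map minimizing $\eta=\fint_{4Q}|U-P|$, where $4Q$ is the concentric dilate. Then $\eta\lesssim\eta_j$ for each vertex $j$ of $Q$, and $|\zeta_h*U-P|\le C\eta$ on $2Q$. Since $U_w\ge0$, the affine function $P_w+C\eta$ is nonnegative on $2Q$. Its maximum over $Q$ is therefore at most three times its minimum over $Q$. Choosing $x_Q\in Q$ with $|U(x_Q)-P(x_Q)|\le4^n\eta$, we get
$$U^j_w\le P_w(j)+C\eta\le3\big(P_w(x_Q)+C\eta\big)\le3U_w(x_Q)+C'\eta,$$
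which proves the claim.

Let $\Lambda$ be a Lipschitz constant of $\mu$ and put $\tau_j=3\Lambda t+C_0\eta_j$. Set to zero all entries of $U^j$ that do not exceed $\tau_j$. Because $\tau_j=O(\rho^2)$, property \eqref{eq:gap} allows us to apply Lemma \ref{lem:normalize}. We obtain a weight $\tilde U^j$ over $j$ with
$$|\tilde U^j-U^j|\lesssim\tau_j,\qquad\supp\tilde U^j\subset\{w:U_w^j>\tau_j\}.$$
Let $v$ be the continuous, piecewise multilinear map with $v(j)=\sum_w\tilde U_w^jy_w$.

To see that the graph of $v$ lies in $Z$, fix $Q$ and choose $z_Q\in Z$ within distance $t$ of $(x_Q,u(x_Q))$. If $\tilde U_w^j>0$ for a vertex $j$ of $Q$, then $U_w(x_Q)>\Lambda t$ by \eqref{eq:harnack}, and so $\mu_w(z_Q)>0$. Hence all the points $(j,v(j))=\sum_w\tilde U_w^jw$ lie in the carrier of $z_Q$. For $x\in Q$ the point $(x,v(x))$ is a convex combination of them, and thus belongs to $Z$.

It remains to estimate the energy. For $x\in Q$ the multilinear map $v-P_{x,h}$ is bounded by $Ch\,s(x)$ at the vertices of $Q$, by \eqref{eq:moll} and the bound on $\tau_j$. Therefore
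\begin{equation}\label{eq:vclose}
	|v-u_h|+h|\nabla v-A_h|\lesssim hs\quad\text{almost everywhere}.
\end{equation}
In particular $|v-u|=O(\rho^2)$ and $\int\chi|\nabla v|^p=O(1)$. We may thus replace $f(x,v,\nabla v)$ by $f(x,u_h,\nabla v)$ at the cost of $O(\rho^2)$. By \eqref{eq:taylor}, the left side of the asserted inequality is then at most
$$\int\chi f(x,u_h,A_h)+\int\chi\,\partial_Af(x,u_h,A_h)\cdot\nabla(v-u_h)+C\int\chi\,\varphi_{A_h}(s)+O(\rho^2).$$
We integrate the second term by parts. By \eqref{eq:growth} and \eqref{eq:moll} it is bounded by a constant times
$$\int\Big[(\chi+|\nabla\chi|)(1+|A_h|)^p+\chi\,(\iota+|A_h|)^{p-2}\,\frac{\omega_h}h\Big]|v-u_h|.$$
By \eqref{eq:vclose} this is at most $O(\rho)+C\int\chi\,\varphi_{A_h}(s)$. Finally, \eqref{eq:phi} and \eqref{eq:scales} give $\int\chi\,\varphi_{A_h}(s)\le C(\mathsf B(h)+\mathsf X(h))+O(\rho)$.
\end{proof}

The cost $\mathsf X$ need not vanish when $u$ is affine, so it is not bounded by $\mathsf B$. However, where $u$ is nearly affine, a transversal crossing occupies only a thin slab at finer scales. The same observation underlies the boundedness of $g\mapsto|g|$ on Sobolev spaces of order slightly above one \cite{BouMey91}.

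\begin{lem}\label{lem:crossing}
There are a constant $C_1$ and a negative integer power $\epsilon$ of $2$, both depending only on the fixed data, such that for $h\in[t^{1/2},t^{1/4}]$
$$\mathsf X(\epsilon h)\le\tfrac12\mathsf X(h)+C_1\mathsf B(h)+O(\rho).$$
\end{lem}
\begin{proof}
Fix $x$ and $\ell$, and write $A=A_h(x)$. We show that, for $(1+2R)\epsilon\le1$,
\begin{equation}\label{eq:crossing}
	\fint_{B(x,h)}\varphi_{A_{\epsilon h}}(\kappa_{\ell,\epsilon h})\,dx'\le C\epsilon\,\varphi_A(\kappa_{\ell,h}(x))+C_\epsilon\,\varphi_A(\omega_h(x)).
\end{equation}
The lemma follows by summing over $\ell$, integrating against $\chi$ and taking $C\epsilon\le1/2$.

Let $\bar g(x')=\ell(x',P_{x,h}(x'))$ and $s=|\nabla\bar g|$. By \eqref{eq:moll}, with $\eta=C_\epsilon\omega_h(x)$,
$$|g_{\ell,\epsilon h}-\bar g|\le h\eta,\qquad|\nabla g_{\ell,\epsilon h}-\nabla\bar g|\le\eta,\qquad|A_{\epsilon h}-A|\le\eta\qquad\text{on }B(x,h).$$
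The integrand in \eqref{eq:crossing} is thus at most $C(\varphi_A(s)+\varphi_A(\eta))$. This settles the case $\epsilon s\le\eta$. If $\epsilon s>\eta$, then at every point of $B(x,h)$ with $\kappa_{\ell,\epsilon h}\ne0$ we have
$$|\bar g|\le h\eta+R\epsilon h(s+\eta)\le(1+2R)\epsilon hs.$$
Such points lie in a slab that fills a fraction at most $C\epsilon$ of the ball. If there is one at all, then $|\bar g(x)|\le2hs$, and so $\kappa_{\ell,h}(x)=s$. This proves \eqref{eq:crossing}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bulk}]
Add \eqref{eq:gain} to the inequality of Lemma \ref{lem:restore}. Bound one half of the term $c\,\mathsf E(h)$ from below by \eqref{eq:T}, and the other half by $e(A_h,\nabla u)\ge|\nabla u-A_h|^p$. We obtain
\begin{multline}\label{eq:balance}
	\int\chi\big[f(x,v,\nabla v)+c|\nabla v-A_h|^p+c|\nabla u-A_h|^p\big]dx\\
	\le\int\chi f(x,u,\nabla u)\,dx+\Delta(h)+O(\rho),
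\end{multline}
where $\Delta=C_2(\mathsf B+\mathsf X)-c_2\mathsf T$ with constants $C_2,c_2>0$.

We claim that $\Delta(h)\le O(t^\theta)$ for some $h\in[t^{1/2},t^{1/4}]$. With $\epsilon$ from Lemma \ref{lem:crossing}, let $h_i=\epsilon^it^{1/4}$ and let $J$ be the last index with $h_J\ge t^{1/2}$. We may assume that $\Delta(h_i)>0$ for all $0\le i\le J$. Then
$$F_i\coloneqq\mathsf X(h_i)+(C_1+1)\mathsf T(h_i)\lesssim\mathsf X(h_i)+\mathsf B(h_i).$$
Since $\mathsf T(h_{i+1})\le\mathsf T(h_i)-\mathsf B(h_i)$, Lemma \ref{lem:crossing} gives
$$F_{i+1}\le F_i-\tfrac12\mathsf X(h_i)-\mathsf B(h_i)+O(\rho)\le(1-c)F_i+O(\rho).$$
Now $F_0=O(1)$ and $J\ge c\log(1/t)$. Hence $\Delta(h_J)\le C_2F_J=O(t^\theta)$, as claimed.

Fix such an $h$ and put $\Xi=\chi A_h$. Then $\|\Xi\|_{C^1}=O(h^{\gamma-2})$, which is at most $1/t$ for small $t$. Add $\int(1-\chi)f(x,u,\nabla u)$ to both sides of \eqref{eq:balance}. On $G_{n-1}(\rho)$ the new integrand on the left is at least
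$$f(x,v,\nabla v)+c|\nabla u-\nabla v|^p+c|\nabla u-\Xi|^p.$$
On the complement, the bound $f\ge L^{-1}|A|^p$ and the triangle inequality show that it is at least a positive constant times $|\nabla u|^p+\chi|A_h|^p$, hence at least $c|\nabla u|^p+c|\nabla u-\Xi|^p$. The restriction of $v$ to $G_{n-1}(\rho)$ therefore has the required properties. The constants in $O(\cdot)$ are absorbed by decreasing $\theta$.
\end{proof}

\subsection{Across the skeleton}
Near a simplex of lower dimension we replace $v$ by a cone. Its energy is controlled only up to a constant factor, and we compensate for this by the choice of the radius.

\begin{lem}\label{lem:radius}
Let $H\ge0$ be integrable on $(0,r_1)$, where $r_1<1$. Let $C_*\ge1$ and $\theta=1/(2C_*)$. Then, for a set of $r\in(r_1^2,r_1)$ of positive measure,
$$C_*\Big(rH(r)+\frac1r\int_0^rsH(s)\,ds\Big)-\int_0^rH(s)\,ds\le\frac{r_1^\theta}{1-r_1^\theta}\int_0^{r_1}H(s)\,ds.$$
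\end{lem}
\begin{proof}
Put $M=\int_0^{r_1}H$ and $J=\int_0^{r_1}\max\{s,r_1^2\}^{-\theta}H(s)\,ds$. Integrate the left side over $(r_1^2,r_1)$ with respect to $r^{-1-\theta}dr$. By Fubini's theorem the result is at most
$$2C_*J-\theta^{-1}(J-r_1^{-\theta}M)=\theta^{-1}r_1^{-\theta}M.$$
Divide by the total mass $\theta^{-1}(r_1^{-2\theta}-r_1^{-\theta})$ of the measure.
\end{proof}

\begin{prop}\label{prop:tube}
Let $0\le k\le n-1$ and let $\epsilon$ be small. For every $(k,\epsilon)$-solution $v$ with $\cR(v)\le E+1$ there is a $(k-1,\epsilon^\theta)$-solution $v'$ such that
$$\cR(v')+c\norm{Dv'-Dv}_p^p\le\cR(v)+\epsilon^\theta.$$
\end{prop}
\begin{proof}
In this proof $\rho=\epsilon^{\gamma^2/4}$ and $r_1=\epsilon^{\gamma/2}$. We consider radii $r\in(r_1^2,r_1)$, so that
$$\epsilon<\epsilon^\gamma<r<r^\gamma<\rho^2.$$
Let $H(s)$ be the integral of $|Dv|^p$ over $\{x\in\bar\Omega:\dist(x,\Gamma_k)=s\}$ with respect to $\mathcal H^{n-1}$. By the coarea formula, $\int_0^rH$ is the integral of $|Dv|^p$ over the $r$-neighbourhood of $\Gamma_k$. We define $v'$ on $G_{k-1}(3\rho)$. It equals $v$ outside the set
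$$T=\{x\in G_{k-1}(3\rho):\dist(x,\Gamma_k)<r\}.$$

\emph{Step 1: Definition on $T$.} By \eqref{eq:gap} and the sentence following it, $T$ splits into separated pieces, one for each $k$-simplex $\sigma$. The points of such a piece have the form
$$\xi+s\nu,\qquad\xi\in\sigma,\quad\dist(\xi,\partial\sigma)>2\rho,\quad0\le s<r,\quad\nu\in\Sigma,$$
and $s$ is their distance from $\Gamma_k$. Here $\Sigma$ is the set of unit normals to $\sigma$ that point into $\bar\Omega$. It is the intersection of the unit sphere of the normal space with a convex polyhedral cone that has nonempty interior in that space.

Take a cubic grid of width $r$ in the affine hull of $\sigma$; for $k=0$ it consists of one node. We use the nodes $j$ of those cubes that contain a point $\xi$ as above. For each of them let
$$\Pi_j=\{\xi+r\nu:|\xi-j|_\infty\le r,\ \nu\in\Sigma\},\qquad o_j=r+\osc_{\Pi_j}v,$$
where $|\cdot|_\infty$ refers to the grid coordinates. The patches $\Pi_j$ lie in $\{\dist(\cdot,\Gamma_k)=r\}$ and have bounded overlap. Since $|v-u|\le\epsilon$, we have $o_j=O(\rho^2)$. Define
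$$W_w^j=\min_{x\in\Pi_j}\mu_w(x,v(x)).$$
Then $|W^j-\mu(x,v(x))|+|j-x|\lesssim o_j$ for $x\in\Pi_j$. By \eqref{eq:gap} and Lemma \ref{lem:normalize} there is a weight $\tilde W^j$ over $j$, with support in that of $W^j$, such that $y(j)=\sum_w\tilde W^j_wy_w$ satisfies
\begin{equation}\label{eq:apex}
	|y(j)-v(x)|\lesssim o_j\qquad\text{for all }x\in\Pi_j.
\end{equation}
By the definition of $W^j$, the point $(j,y(j))$ lies in the carrier of $(x,v(x))$ for every $x\in\Pi_j$.

Extend $y$ by multilinear interpolation. For every $\nu\in\Sigma$, the point $(\xi,y(\xi))$ then lies in the carrier of $(\xi+r\nu,v(\xi+r\nu))$. The segment joining these two points is therefore contained in $Z$. Consequently
$$v'(\xi+s\nu)=\Big(1-\frac sr\Big)y(\xi)+\frac sr\,v(\xi+r\nu)$$
completes the definition of a locally Lipschitz map with graph in $Z$. It satisfies $|v'-u|=O(\rho^2)$.

\emph{Step 2: Energy on $T$.} By \eqref{eq:apex}, for almost every $r$,
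$$|\nabla v'(\xi+s\nu)|\lesssim|\nabla v(\xi+r\nu)|+\max_jo_j/r,$$
where $j$ runs through the nodes of the cube containing $\xi$. Summing over all simplices and nodes gives
$$\int_T(1+|\nabla v'|)^p\lesssim rH(r)+\sum_jr^{n-p}o_j^p.$$
Note that $\sum_jr^n\lesssim r^{n-k}\le r$. Each $\Pi_j$ is a copy, scaled by $r$, of the $(n-1)$-dimensional Lipschitz manifold $[-1,1]^k\times\Sigma$. If it is connected, Morrey's inequality yields
$$r^{n-p}(\osc_{\Pi_j}v)^p\lesssim r\int_{\Pi_j}|\nabla v|^p\,d\mathcal H^{n-1}.$$

The patch is disconnected only if $k=n-1$ and $\Sigma=\{\nu,-\nu\}$. In that case the last estimate holds on each of the two components. To bound the oscillation over $\Pi_j$ we must add the mean over $\xi$ of $|v(\xi+r\nu)-v(\xi-r\nu)|$. Across the gap $|s|\le\epsilon$, the map $v$ changes by $O(\epsilon^\gamma)=O(r)$, because $|v-u|\le\epsilon$. Using H\"older's inequality and $p>2$ we find
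\begin{align*}
	|v(\xi+r\nu)-v(\xi-r\nu)|^p&\le C\Big(\int_{-r}^r|Dv(\xi+s\nu)|\,ds\Big)^p+O(r^p)\\
	&\le Cr^{p-2}\int_{-r}^r|s|\,|Dv(\xi+s\nu)|^p\,ds+O(r^p).
\end{align*}
Average this over $\xi$, multiply by $r^{n-p}$ and sum over $j$. In all cases we arrive at
\begin{equation}\label{eq:cone}
	\int_T(1+|\nabla v'|)^p\le C_3\Big(rH(r)+\frac1r\int_0^rsH(s)\,ds\Big)+O(r)
\end{equation}
with some $C_3\ge1$.

\emph{Step 3: Choice of $r$.} By \eqref{eq:cone} and Lemma \ref{lem:radius} with $C_*=2L^2C_3$, we can choose $r$ such that
$$a_+\coloneqq\int_T(1+|\nabla v'|)^p\le\frac1{2L^2}\int_0^rH+O(\epsilon^{\theta'}),$$
where $\theta'>0$ depends only on the fixed data. Take $0<\theta<\min\{\theta',\gamma^2/4\}$ and restrict $v'$ to $G_{k-1}(\epsilon^\theta)$. Let $a_-$ be the integral of $|Dv|^p$ over the set where $v$ has been either replaced or discarded. This set contains all points of $G_k(\epsilon)$ at distance less than $r$ from $\Gamma_k$, so $a_-\ge\int_0^rH$. By \eqref{eq:growth},
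$$\cR(v)-\cR(v')\ge L^{-1}a_--La_+\ge\frac{a_-}{2L}-O(\epsilon^{\theta'}).$$
On the other hand $\|Dv'-Dv\|_p^p\le2^p(a_-+a_+)\le2^{p+1}a_-+O(\epsilon^{\theta'})$. The two inequalities prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with the map of Proposition \ref{prop:bulk} and apply Proposition \ref{prop:tube} for $k=n-1,\dots,0$. Each parameter and each error is a fixed positive power of $t$. For small $t$, all parameters are therefore small and all energies remain below $E+1$. The last map $\tilde u$ is locally Lipschitz on $\bar\Omega$, hence Lipschitz. Adding the $n+1$ inequalities and using the triangle inequality in $L^p$ gives \eqref{eq:main}, with smaller $c$ and $\theta$.
\end{proof}

\section{Convergence rates}\label{sec:rates}

We return to the setting of Section \ref{sec:registration}. From now on $O(\cdot)$ may also depend on $b$, while $c$ and $\theta$ do not.

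\begin{prop}\label{prop:bound}
Let Assumption \ref{ass} hold and let $b\in L^2(\Omega,\R^n)$. Suppose that $u\in\cD$ satisfies $\cR(u)\le E$ and $\cS(u;I_1^\dagger)\le\eta$, where $\eta>0$. Then there are an exact solution $\tilde u$ and a field $\Xi\in C_c^1(\Omega,\R^{n\times n})$ with $\|\tilde u-u\|_\infty=O(\eta^\theta)$, $\|\Xi\|_{C^1}=O(1/\eta)$ and
\begin{equation}\label{eq:bound}
	\cR_b(\tilde u)+c\norm{\nabla u-\nabla\tilde u}_p^p+c\norm{\nabla u-\Xi}_p^p\le\cR_b(u)+O(\eta^\theta).
\end{equation}
\end{prop}
\begin{proof}
If $\eta$ is not small, take a fixed exact solution and $\Xi=0$. Let $\eta$ be small. In view of the uniform bound on $\tilde u-u$, it suffices to treat $b=0$. If $\Psi=\mathrm{id}$, the claim follows from Lemma \ref{lem:reduction} and Theorem \ref{thm:main}, with $t\ge\eta$ a constant multiple of $\eta^{\gamma q/(\gamma q+n)}$.

In general substitute $u=\hat u\circ\Psi$. The integrand becomes
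$$\hat f(x,y,A)=f\big(\Psi^{-1}(x),y,A\nabla\Psi(\Psi^{-1}(x))\big)\,|\det\nabla\Psi^{-1}(x)|.$$
It is admissible: \eqref{eq:growth} follows from the chain rule, and \eqref{eq:qc} from a linear change of variables. The misfit and all norms change by bounded factors. So the first case applies to $\hat u$. We transform back, putting $\Xi=(\hat\Xi\circ\Psi)\nabla\Psi$.
\end{proof}

\begin{thm}\label{thm:rates}
Let Assumption \ref{ass} hold and let $\alpha\sim\delta^a$ with $0<a<q$. There is a $\theta>0$ such that the following holds for every $b\in L^2(\Omega,\R^n)$, in particular for $b=0$. For each minimizer $u_\alpha^\delta$ there is an exact solution $\tilde u^\delta$ with
$$\|u_\alpha^\delta-\tilde u^\delta\|_{W^{1,p}}+|\cR_b(u_\alpha^\delta)-m(b)|+|\cR_b(\tilde u^\delta)-m(b)|=O(\delta^\theta)$$
as $\delta\to0$, uniformly over all data with $\|I_1^\delta-I_1^\dagger\|_q\le\delta$.
\end{thm}
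\begin{proof}
Comparison with an $\cR_b$-minimizing solution gives $\mathcal T_\alpha(u_\alpha^\delta;I_1^\delta)\le\delta^q+\alpha m(b)$. Since $\cR_b$ is bounded below on $\cD$, it follows that
\begin{equation}\label{eq:apriori}
	\cR_b(u_\alpha^\delta)\le m(b)+O(\delta^{q-a}),\qquad\cS(u_\alpha^\delta;I_1^\dagger)=O(\delta^{a/q}).
\end{equation}
In particular $\cR(u_\alpha^\delta)$ is bounded. Apply Proposition \ref{prop:bound} and use $\cR_b(\tilde u^\delta)\ge m(b)$.
\end{proof}

To bound the distance to $u^\dagger$ itself, we need $\cR_b$ to grow away from $u^\dagger$ on the set of exact solutions. Linear perturbations are known to create strong minima \cite{Ste78}. In finite dimensions, almost all of them create quadratic growth, see for instance \cite{BolDanLew09}. We use a quantitative version of the latter argument, applied to one coordinate at a time.

Let $(\phi_j)_{j\ge1}$ be the orthonormal cosine basis of $L^2(\Omega,\R^n)$, ordered by increasing frequency. Fix any $\varepsilon_0>0$ and $r>1$, and let
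\begin{equation}\label{eq:random}
	b=\sum_jb_j\phi_j,\qquad b_j\text{ independent and uniform on }[-\varepsilon_0j^{-r},\varepsilon_0j^{-r}].
\end{equation}
By the choice of $r$ and $\varepsilon_0$, the function $b$ can be made arbitrarily small in any given $C^k$ norm. If $\cR$ contains a term $\frac12\|u-u_0\|_2^2$, then adding $\langle b,u\rangle$ amounts to replacing the a priori guess $u_0$ by $u_0-b$.

\begin{lem}\label{lem:growth}
Let Assumption \ref{ass} hold. For almost every $b$ in \eqref{eq:random}, the $\cR_b$-minimizing solution $u^\dagger$ is unique, and every exact solution $u$ with $\cR(u)\le E$ satisfies
$$\|u-u^\dagger\|_2=O\big((\cR_b(u)-m(b))^{1/(nr+3n+2)}\big).$$
\end{lem}
\begin{proof}
The function $m$ is concave and $\sqrt n$-Lipschitz on $L^2$, being an infimum of such affine functions. Fix $j$ and all coefficients of $b$ other than $b_j$. As a function of $b_j\in\R$, the second derivative of $-m$ is a nonnegative measure of mass at most $2\sqrt n$. Wherever its maximal function is at most $\Lambda j^{r+2}/2$, we have
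\begin{equation}\label{eq:second}
	2m(b)-m(b+s\phi_j)-m(b-s\phi_j)\le\Lambda j^{r+2}s^2\qquad\text{for all }s\in\R.
\end{equation}
By the weak type maximal inequality and Fubini's theorem, \eqref{eq:second} fails with probability at most $C/(\varepsilon_0\Lambda j^2)$. Sum over $j$ and let $\Lambda\to\infty$. Almost surely there is a $\Lambda$ for which \eqref{eq:second} holds for all $j$.

Fix such a $b$. Let $u^\dagger$ be any $\cR_b$-minimizing solution, let $u$ be an exact solution, and put $\Delta=\cR_b(u)-m(b)$. Then
$$m(b+s\phi_j)\le m(b)+\Delta+s\langle\phi_j,u\rangle,\qquad m(b-s\phi_j)\le m(b)-s\langle\phi_j,u^\dagger\rangle.$$
Inserting this into \eqref{eq:second} and optimizing in $s$ gives $\langle\phi_j,u-u^\dagger\rangle^2\le4\Lambda j^{r+2}\Delta$. The case $\Delta=0$ proves uniqueness. For every integer $J\ge1$ we obtain
$$\|u-u^\dagger\|_2^2\le4\Lambda J^{r+3}\Delta+CJ^{-2/n}\|u-u^\dagger\|_{W^{1,2}}^2.$$
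If $0<\Delta\le1$, take $J\sim\Delta^{-1/(r+3+2/n)}$. For $\Delta>1$ the claim is trivial.
\end{proof}

\begin{thm}\label{thm:generic}
Let Assumption \ref{ass} hold, let $b$ be given by \eqref{eq:random}, and let $0<a<q$. There is a deterministic $\theta>0$ such that almost surely the following holds. The $\cR_b$-minimizing solution $u^\dagger$ is unique. For every $E$ there are $\beta,\beta'>0$, depending on $E$ and $b$, such that
\begin{equation}\label{eq:vsc}
	\beta\,\|u-u^\dagger\|_{W^{1,p}}^{1/\theta}\le\cR_b(u)-\cR_b(u^\dagger)+\beta'\,\cS(u;I_1^\dagger)^\theta
\end{equation}
for all $u\in\cD$ with $\cR(u)\le E$. If $\alpha\sim\delta^a$, then
$$\|u_\alpha^\delta-u^\dagger\|_{W^{1,p}}=O(\delta^\theta)$$
as $\delta\to0$, uniformly over all data with $\|I_1^\delta-I_1^\dagger\|_q\le\delta$ and all minimizers.
\end{thm}
\begin{proof}
Fix $b$ as in Lemma \ref{lem:growth}. For $\cR(u)\le E$ set
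$$\eta=(\cR_b(u)-m(b))_++\cS(u;I_1^\dagger).$$
We claim that
\begin{equation}\label{eq:claim}
	\|u-u^\dagger\|_{W^{1,p}}=O(\eta^\theta).
\end{equation}
We may assume $0<\eta\le1$. Applying Lemma \ref{lem:growth} to the exact solution $\tilde u$ from Proposition \ref{prop:bound} gives $\|u-u^\dagger\|_2=O(\eta^{\theta_1})$ for some $\theta_1\in(0,1]$.

Now apply Proposition \ref{prop:bound} to both $u$ and $u^\dagger$, with the larger tolerance $\eta'=\eta^{\theta_1/p}$. Exact solutions have energy at least $m(b)$. So we obtain compactly supported fields $\Xi$ and $\Xi^\dagger$, with $C^1$ norms $O(1/\eta')$, such that
$$\|\nabla u-\Xi\|_p+\|\nabla u^\dagger-\Xi^\dagger\|_p=O(\eta^{\theta_2})$$
for some $\theta_2>0$. For $\Theta=\Xi-\Xi^\dagger$, integration by parts yields
$$\|\Theta\|_p^p\le\Big|\int_\Omega\operatorname{div}\big(|\Theta|^{p-2}\Theta\big)\cdot(u-u^\dagger)\,dx\Big|+O(\eta^{\theta_2})\|\Theta\|_p^{p-1}.$$
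The integral is $O((\eta')^{1-p}\eta^{\theta_1})=O(\eta')$. By Young's inequality $\|\Theta\|_p$ is bounded by a positive power of $\eta$, and \eqref{eq:claim} follows.

The convergence rate is a consequence of \eqref{eq:claim} and \eqref{eq:apriori}. By \eqref{eq:bound} we also have $m(b)-\cR_b(u)\le O(\cS(u;I_1^\dagger)^\theta)$. Since $\cS(\cdot;I_1^\dagger)$ is bounded on $\cD$, this gives
$$\eta\le\cR_b(u)-m(b)+O(\cS(u;I_1^\dagger)^\theta),$$
so \eqref{eq:claim} implies \eqref{eq:vsc}. None of the exponents depends on $b$, and we take the smallest of them.
\end{proof}

\begin{rmk}
Inequality \eqref{eq:vsc} is a variational source condition in which the error is measured in norm. The proofs use $u_\alpha^\delta$ only through \eqref{eq:apriori}. Hence both theorems also apply to maps that minimize $\mathcal T_\alpha$ up to an error $O(\delta^q)$.
\end{rmk}

The exceptional set in Theorem \ref{thm:generic} cannot be removed by assuming uniqueness.

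\begin{exmp}
Let $n=2$, $I_2(y)=y_1$, $I_1^\dagger=\frac12$, $I_1^\delta=\frac12+\delta$ and $b=0$. With $g(s)=\exp(-1/|s-\frac12|)$, the integrand
$$f(x,y,A)=(1+|A|^2)^{p/2}+g(y_2)+(y_1-\tfrac12)(y_2-\tfrac12)$$
is admissible, and $u^\dagger\equiv(\frac12,\frac12)$ is the only $\cR$-minimizing solution. Let $0<\alpha\le1$. The minimizers of $\mathcal T_\alpha$ are the constants $y\in\bar\Omega$ that minimize
$$|y_1-\tfrac12-\delta|^q+\alpha\big[g(y_2)+(y_1-\tfrac12)(y_2-\tfrac12)\big].$$
The minimum is nonpositive, as the point $(\frac12+\delta,\frac12)$ shows. Suppose that a minimizer had $|y_2-\frac12|\le\delta^\theta$. Stationarity in $y_2$ would give $|y_1-\frac12|=|g'(y_2)|$, which decays faster than any power of $\delta$. The minimum would then be positive for small $\delta$. Hence, for every $\theta>0$, the error exceeds $\delta^\theta$ once $\delta$ is small.
\end{exmp}

\section{Conclusion}
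For piecewise affine images and strongly quasiconvex integrands of controlled growth, solvability of the registration problem already implies H\"older convergence of the energy. For almost every small linear perturbation of the regularization functional it also implies H\"older convergence of the deformation in $W^{1,p}$. No restriction on the dimension, on the edges and critical points of the images, or on the regularity of the solution is involved. The polyhedral structure of the constraint takes the place of the source condition through Theorem \ref{thm:main}.

Three questions remain open. First, our exponents come from hole filling, depend on the images, and must be expected to be far from optimal. Example \ref{exmp:kink} shows that the exponent of the misfit in \eqref{eq:vsc} cannot exceed $q/(q+1)$ in general. Second, multilinear and spline interpolants lead to semialgebraic constraints, which we have not treated. Third, the comparison maps in Section \ref{sec:main} need not be injective or orientation preserving. The proof therefore does not cover integrands that blow up as $\det\nabla u\to0$.

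\begin{thebibliography}{99}

\bibitem{AceFus84}
E.~Acerbi and N.~Fusco.
Semicontinuity problems in the calculus of variations.
\emph{Arch. Ration. Mech. Anal.}, 86:125--145, 1984.

\bibitem{Bal77}
J.~M. Ball.
Convexity conditions and existence theorems in nonlinear elasticity.
\emph{Arch. Ration. Mech. Anal.}, 63:337--403, 1977.

\bibitem{BalHor24}
J.~M. Ball and C.~L. Horner.
A nonlinear elasticity model in computer vision.
arXiv:2408.17237, 2024.

\bibitem{BolDanLew09}
J.~Bolte, A.~Daniilidis, and A.~S. Lewis.
Generic identifiability and second-order sufficiency in tame convex optimization.
arXiv:0901.3117, 2009.

\bibitem{BouMey91}
G.~Bourdaud and Y.~Meyer.
Fonctions qui op\`erent sur les espaces de Sobolev.
\emph{J. Funct. Anal.}, 97:351--360, 1991.

\bibitem{BurModRut13}
M.~Burger, J.~Modersitzki, and L.~Ruthotto.
A hyperelastic regularization energy for image registration.
\emph{SIAM J. Sci. Comput.}, 35(1):B132--B148, 2013.

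\bibitem{DeFKriMinStr26}
C.~De~Filippis, J.~Kristensen, G.~Mingione, and A.~Strong.
The singular set of minima of multiple integrals.
arXiv:2609.11546, 2026.

\bibitem{Dor85}
J.~R. Dorronsoro.
A characterization of potential spaces.
\emph{Proc. Amer. Math. Soc.}, 95:21--31, 1985.

\bibitem{DroRum04}
M.~Droske and M.~Rumpf.
A variational approach to nonrigid morphological image registration.
\emph{SIAM J. Appl. Math.}, 64(2):668--687, 2004.

\bibitem{Eva86}
L.~C. Evans.
Quasiconvexity and partial regularity in the calculus of variations.
\emph{Arch. Ration. Mech. Anal.}, 95:227--252, 1986.

\bibitem{Fle17}
J.~Flemming.
There always is a variational source condition for nonlinear problems in Banach spaces.
arXiv:1709.05809, 2017.

\bibitem{Gra10}
M.~Grasmair.
Generalized Bregman distances and convergence rates for non-convex regularization methods.
\emph{Inverse Probl.}, 26(11):115014, 2010.

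\bibitem{Hof52}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{HofKalPoeSch07}
B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl, and O.~Scherzer.
A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators.
\emph{Inverse Probl.}, 23(3):987--1010, 2007.

\bibitem{KirSch17}
C.~Kirisits and O.~Scherzer.
Convergence rates for regularization functionals with polyconvex integrands.
\emph{Inverse Probl.}, 33(8):085008, 2017.

\bibitem{KirSch18}
C.~Kirisits and O.~Scherzer.
A range condition for polyconvex variational regularization.
arXiv:1802.05449, 2018.

\bibitem{KriMin07}
J.~Kristensen and G.~Mingione.
The singular set of Lipschitzian minima of multiple integrals.
\emph{Arch. Ration. Mech. Anal.}, 184:341--369, 2007.

\bibitem{RouSan72}
C.~P. Rourke and B.~J. Sanderson.
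\emph{Introduction to Piecewise-Linear Topology}.
Springer, Berlin, 1972.

\bibitem{SchUhl82}
R.~Schoen and K.~Uhlenbeck.
A regularity theory for harmonic maps.
\emph{J. Differential Geom.}, 17:307--335, 1982.

\bibitem{Ste78}
C.~Stegall.
Optimization of functions on certain subsets of Banach spaces.
\emph{Math. Ann.}, 236:171--176, 1978.

\bibitem{WeiSprHoh18}
F.~Weidling, B.~Sprung, and T.~Hohage.
Optimal convergence rates for Tikhonov regularization in Besov spaces.
arXiv:1803.11019, 2018.

\bibitem{Wid71}
K.-O. Widman.
H\"older continuity of solutions of elliptic systems.
\emph{Manuscripta Math.}, 5:299--308, 1971.

\end{thebibliography}

\end{document}
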